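# A short proof of the local asymptotics of periodic spline estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of the theorem of Schwarz and Krivobokova on the pointwise bias and variance of periodic regression, penalized and smoothing splines. As in that theorem, the splines have degree $2q-1$, the penalty has order $q$, and knots and observations are equidistant. One contour shift shows that the equivalent kernel decays exponentially, with explicit constants depending only on $q$. The leading bias term is then read off the normal equations. The remainder bounds yield the theorem whenever the bandwidth $h$ and the sample size $N$ satisfy $h\to0$ and $Nh\to\infty$, and the second condition is shown to be necessary for the variance formula. The same representation gives the transition of the kernel from regression to smoothing splines.

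*Key words and phrases:* B-splines; Bernoulli polynomials; Equivalent kernels; Exponential splines; Penalized splines.

## 1 Introduction

The local behavior of a spline estimator is usually studied by comparing it with a kernel estimator. For smoothing splines this approach goes back to Cogburn and Davis (1974), and Nychka (1995) showed that bounds on the kernel can take the place of its exact form. For regression splines, Huang and Studden (1993) found the kernel in the cubic case. Zhou et al. (1998) obtained the pointwise bias and variance, building on the approximation results of Barrow and Smith (1978).

Penalized splines resemble one or the other of these estimators, depending on the number of knots (Claeskens et al., 2009). Wang et al. (2011) treated the scenario with many knots, and Xiao (2019) derived local bias and variance for three types of penalty. Schwarz and Krivobokova (2012, Theorem 3) covered the whole range for periodic splines on equidistant grids, using a single bandwidth. Their proof constructs the Demmler-Reinsch basis and expands the kernel over the roots of a polynomial built from Euler-Frobenius polynomials. The moments of the kernel are found by repeated differentiation of its Fourier transform. Its decay is deduced from the roots, with a separate argument for the smoothing spline limit. The journal version (Schwarz and Krivobokova, 2016) follows the same route.

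In this article we prove that theorem without locating any roots and without distinguishing asymptotic scenarios. The normal equations form a convolution, whose symbol is comparable to $1+\rho\theta^{2q}$, where $\rho$ is the rescaled smoothing parameter. The Schwarz lemma extends this comparison to a strip of exactly the right width, which gives the decay of the kernel. No moments have to be calculated, because the fit to a polynomial of degree $2q$ can be written down and checked directly. Their Theorem 2, on the form of the kernel, follows in a few more lines. We treat only the periodic estimator, and not the extension to non-periodic spline spaces stated in the journal version.

The tools are classical. Exponential splines are due to Schoenberg (1973), and Unser et al. (1993) treat spline smoothers as digital filters. Analytic continuation of a symbol is a standard way to prove decay in cardinal interpolation; see Bejancu (2020) for a version that is uniform in a scale parameter. The Bernoulli polynomial enters as in Barrow and Smith (1978). The kernel, the bandwidth and the final steps of Taylor expansion and periodization are those of Schwarz and Krivobokova (2012), but none of their results is used.

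Section 2 fixes the notation, and Section 3 bounds the symbol. Section 4 derives the properties of the kernel, Section 5 states the theorems and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries and notations

We observe
$$y_i=f(x_i)+\epsilon_i,\qquad x_i=i/N,\quad i=1,\dots,N, \tag{1}$$
where $f$ has period 1 and the errors are centered and uncorrelated with variance $\sigma^2>0$. Let $q,K,M$ be positive integers, $N=MK$, $p=2q-1$ and $\lambda\ge0$. The estimator $\widehat f$ minimizes
$$\frac1N\sum_{i=1}^N\{y_i-s(x_i)\}^2+\lambda\int_0^1\{s^{(q)}(x)\}^2dx \tag{2}$$
over the 1-periodic splines $s\in C^{p-1}(\mathbb R)$ of degree $p$ with knots $j/K$. We put $x_i=i/N$ for all $i\in\mathbb Z$ and extend the data periodically. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $q$.

Define
$$\rho=\lambda K^{2q},\qquad k_q=\pi\rho^{1/(2q)},\qquad h^{-1}=\int_0^K\frac{du}{1+\lambda(\pi u)^{2q}},\qquad H=Kh .$$
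Here $h$ is the bandwidth $h(k_q)$ of Schwarz and Krivobokova (2012), and $H$ is the same bandwidth measured in knot intervals. Their constants are $c_1=1/H$ and $c_2=\lambda^{1/(2q)}/h$. Substituting $\theta=\pi u/K$ gives
$$\frac1H=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1+\rho\theta^{2q}} . \tag{3}$$
The integrand is at most 1, and it is at least $1/2$ for $|\theta|\le\pi/\max(1,k_q)$. For $\rho>0$ its integral over $\mathbb R$ is at most $4\rho^{-1/(2q)}$. Hence
$$\max\{1,\rho^{1/(2q)}\}\le H\le2\max(1,k_q),\qquad Nh=MH\ge1. \tag{4}$$

Let $B$ be the centered cardinal B-spline of degree $p$ and $B_j=B(\cdot-j)$. We use the following standard facts (Schumaker, 1981, Chapter 4). The function $B$ is even, nonnegative and supported on $[-q,q]$. Its Fourier transform is $\operatorname{sinc}(\theta/2)^{2q}$, where $\operatorname{sinc}(u)=\sin(u)/u$, and $\sum_jB_j=1$. Every spline $s$ of degree $p$ with integer knots has a unique expansion $\sum_js_jB_j$, and $|s_j|\lesssim\sup_{|t-j|\le q}|s(t)|$.

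The Bernoulli polynomial $\mathcal B_{2q}$ is monic of degree $2q$. With $\{t\}$ denoting the fractional part of $t$, the function $\mathcal B_{2q}(\{t\})$ is in $C^{2q-2}(\mathbb R)$, and
$$\frac1M\sum_{m=0}^{M-1}\mathcal B_{2q}(m/M)=M^{-2q}\mathcal B_{2q}(0), \tag{5}$$
see Abramowitz and Stegun (1972, Section 23.1).

## 3 Symbol of the normal equations

After rescaling so that the knots are the integers, criterion (2) leads to the bilinear forms
$$\langle u,v\rangle=\frac1M\sum_{i\in\mathbb Z}u(i/M)v(i/M),\qquad a(u,v)=\langle u,v\rangle+\rho\int_{\mathbb R}u^{(q)}v^{(q)} .$$
Both are invariant under integer shifts. Introduce the exponential spline and the symbol,
$$\Phi(t,\theta)=\sum_jB_j(t)e^{\mathrm ij\theta},\qquad A(\theta)=\sum_ja(B_j,B_0)e^{\mathrm ij\theta}.$$
Define $G_M$ and $G_\infty$ like $A$, with $a(B_j,B_0)$ replaced by $\langle B_j,B_0\rangle$ and $\int B_jB_0$, respectively. The functions $A$, $G_M$ and $G_\infty$ are even trigonometric polynomials of degree at most $p$.

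**Lemma 1** *Let $\theta$ be real and $b_l=\operatorname{sinc}(\theta/2+\pi l)^{2q}$. Then*
$$\begin{gathered}
\Phi(t,\theta)=\sum_lb_le^{\mathrm i(\theta+2\pi l)t},\qquad G_M(\theta)=\sum_{l\equiv l'\ (\mathrm{mod}\ M)}b_lb_{l'},\\
G_\infty(\theta)=\sum_lb_l^2,\qquad A(\theta)=G_M(\theta)+\rho\theta^{2q}b_0\sum_lb_l .
\end{gathered}\tag{6}$$
*Moreover, for $|\theta|\le\pi$ and $z\in\mathbb C$,*
$$A(\theta)\ge(2/\pi)^{4q}(1+\rho\theta^{2q}),\qquad |A(z)|\le e^{2q|\Im z|}(1+\rho|z|^{2q}), \tag{7}$$
$$0\le G_M(\theta)-G_\infty(\theta)\lesssim(Nh)^{-2q}(1+\rho\theta^{2q}). \tag{8}$$

## 4 Equivalent kernels on $\mathbb R$

For $x,t\in\mathbb R$ let
$$w(x,t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Phi(x,\theta)\Phi(t,-\theta)}{A(\theta)}\,d\theta, \tag{9}$$
and define
$$\mathcal W(x,t)=Kw(Kx,Kt),\qquad \mathcal K(x,t)=h\mathcal W(hx,ht)=Hw(Hx,Ht).$$
These are the kernels $\mathcal W$ and $\mathcal K$ of Schwarz and Krivobokova (2012). Indeed, by (6), their functions $\phi(u,x)$ and $1+\lambda\mu(u)$ are $\Phi(Kx,-\theta)/G_M(\theta)^{1/2}$ and $A(\theta)/G_M(\theta)$ at $\theta=2\pi u/K$.

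The central estimate is the following.

**Lemma 2** *Let $\kappa=(e\pi^2/2)^{2q}$ and $\gamma=\exp\{-1/(4\kappa)\}$. For all $K,M,\lambda$ and $x,t\in\mathbb R$,*
$$|\mathcal K(x,t)|<\kappa\gamma^{|x-t|}.$$

The general bound of Demko et al. (1984) for inverses of band matrices would not suffice here. The condition number is of order $H^{2q}$, so that bound gives decay over $H^q$ knot intervals, whereas $H$ is needed.

By Lemma 2, the operator
$$Tg(x)=\frac1N\sum_{i\in\mathbb Z}\mathcal W(x,x_i)g(x_i)$$
is defined for every $g$ of polynomial growth on the grid.

**Lemma 3** *The minimizer of (2) is unique and equals $Ty$. For every polynomial $P$ of degree at most $2q$ one has $TP=P-P^{(2q)}\beta$, where*
$$\beta(x)=(-1)^q\lambda+\frac{K^{-2q}\mathcal B_{2q}(\{Kx\})-N^{-2q}\mathcal B_{2q}(0)}{(2q)!}.$$

## 5 Local asymptotics on $\mathbb R$

We first describe the two limiting kernels. The regression spline kernel $\mathcal K_{rs}$ is (9) with $\rho=0$, and the smoothing spline kernel is
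$$\mathcal K_{ss}(u)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\mathrm i\theta u}}{1+\theta^{2q}}\,d\theta .$$
To write $\mathcal K_{rs}$ in closed form, define the polynomial $\Pi$ by $\Pi(e^{\mathrm i\theta})=e^{\mathrm ip\theta}G_M(\theta)$. With $d=\lfloor x\rfloor-\lfloor t\rfloor$ and $l=0,\dots,2p$, put
$$\alpha_l=\sum_{i-j=d+l-p}B_i(x)B_j(t),\qquad n_l=|d+l-1|+(2p-2)I_{\{d\le-l\}}.$$
The coefficients $\alpha_l$ depend only on $\{x\}$ and $\{t\}$.

**Theorem 1** *For $p=2q-1$ and all $x,t\in\mathbb R$,*
$$\begin{cases}c_1\mathcal K(c_1x,c_1t)=\mathcal K_{rs}(x,t)+O(k_q^{2q}),&k_q<1,\\ c_2\mathcal K(c_2x,c_2t)=\mathcal K_{ss}(t-x)+O(k_q^{1-2q}),&k_q\ge1.\end{cases}$$
*With $\zeta_j=\exp\{\pi\mathrm i(2j+1)/(2q)\}$, the limiting kernels are*
$$\mathcal K_{rs}(x,t)=\sum_{l=0}^{2p}\alpha_l\sum_{|r|<1,\ \Pi(r)=0}\operatorname*{Res}_{z=r}\frac{z^{n_l}}{\Pi(z)},\qquad \mathcal K_{ss}(u)=\sum_{j=0}^{q-1}\frac{\mathrm i\exp(\mathrm i|u|\zeta_j)}{2q\,\zeta_j^{2q-1}} .$$

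**Remarks**

1. At a simple zero the residue is $r^{n_l}/\Pi'(r)$, which is the form given by Schwarz and Krivobokova (2012). Residues also cover multiple zeros, which occur for $M=1$ and $q\ge2$.

2. Replacing $G_M$ by $G_\infty$ in $A$ gives the kernel $\mathcal K_\infty$ used in the journal version. Inequalities (7), Lemma 2 and Theorem 1 hold for it with the same proofs. In that case $\Pi$ is a multiple of the Euler-Frobenius polynomial of degree $2p$, whose zeros are simple (Schoenberg, 1973). By (3), (7) and (8), $|\mathcal K-\mathcal K_\infty|\lesssim(Nh)^{-2q}$.

The main result follows. Its proof uses only Lemmas 1–3.

**Theorem 2** *Assume model (1) with a 1-periodic $f\in C^{2q}(\mathbb R)$, and let $\omega$ be the modulus of continuity of $f^{(2q)}$. Let $\widehat f$ minimize (2), with $p=2q-1$, $N=MK$ and $h\le1$. Then, for all $x\in[0,1]$,*
$$\mathrm E\{\widehat f(x)\}-f(x)=-h^{2q}\frac{f^{(2q)}(x)}{(2q)!}\,C(k_q,x)+O\{h^{2q}\omega(h)\}, \tag{10}$$
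$$\operatorname{Var}\{\widehat f(x)\}=\frac{\sigma^2}{Nh}\left[\int_{\mathbb R}\mathcal K^2(x/h,t)\,dt+O\left\{(Nh)^{-2q}+\gamma^{1/(2h)}\right\}\right]. \tag{11}$$
*Here $C(k_q,x)=(2q)!\,h^{-2q}\beta(x)$, that is,*
$$C(k_q,x)=\begin{cases}c_1^{2q}\left[\mathcal B_{2q}(\{Kx\})+(-1)^q(2q)!\,\pi^{-2q}k_q^{2q}-\mathcal B_{2q}(0)M^{-2q}\right],&k_q<1,\\[2pt] c_2^{2q}\left[(-1)^q(2q)!+\mathcal B_{2q}(\{Kx\})\pi^{2q}k_q^{-2q}-\mathcal B_{2q}(0)\pi^{2q}(k_qM)^{-2q}\right],&k_q\ge1,\end{cases}$$
*and $\int_{\mathbb R}\mathcal K^2(x/h,t)\,dt<\kappa^2/\log(\gamma^{-1})$. If $h\to0$ and $Nh\to\infty$, the remainders are $o(h^{2q})$ and $o\{(Nh)^{-1}\}$, uniformly in $x$ and $k_q$.*

**Remarks**

1. This contains Theorem 3 of Schwarz and Krivobokova (2012), where $f^{(2q)}$ is assumed to be Hölder continuous. For $k_q\ge1$ they print $2\mathcal B_{2q}(0)$ in the last term of $C(k_q,x)$. The two constants differ by $\mathcal B_{2q}(0)(Nh)^{-2q}=o(1)$, so their formula follows as printed. When $Nh$ stays bounded, (10) shows that the correct factor is 1.

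2. The regime $h\to0$, $Nh\to\infty$ is implicit in the 2012 paper and is stated in Section 2 of the journal version. Given $h\to0$, the variance remainder is $o\{(Nh)^{-1}\}$ *only if* $Nh\to\infty$, as shown at the end of the Appendix.

3. By Lemma 2 and Remark 2 after Theorem 1, formula (11) also holds with $\mathcal K_\infty$ in place of $\mathcal K$.

4. If the periodic estimator is applied to a non-periodic $f\in C^{2q}[0,1]$, the asymptotic expansions remain valid at each fixed $x\in(0,1)$. This is also shown at the end of the Appendix.

## 6 Conclusion

For periodic splines of degree $2q-1$ on equidistant grids, the pointwise bias and variance follow from the bounds of Lemma 1 on one trigonometric polynomial, together with the exact fit to polynomials of degree $2q$. The argument is the same for regression, penalized and smoothing splines. It relies on shift invariance, so boundary behavior and irregular designs would require further ideas.

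## A Proofs

### Proof of Lemma 1

The function $e^{-\mathrm i\theta t}\Phi(t,\theta)=\sum_jB(t-j)e^{-\mathrm i\theta(t-j)}$ is continuous and 1-periodic in $t$. Its $l$th Fourier coefficient is $\int B(t)e^{-\mathrm i(\theta+2\pi l)t}dt=b_l$. Since $\sum_l b_l<\infty$, the first identity in (6) follows.

Next, $A(\theta)=a\{\Phi(\cdot,\theta),B_0\}$ and $\Phi(t+1,\theta)=e^{\mathrm i\theta}\Phi(t,\theta)$. Shifting each unit interval back to $[0,1)$ therefore gives
$$G_M(\theta)=\frac1M\sum_{m=0}^{M-1}\Phi(m/M,\theta)\Phi(m/M,-\theta),\qquad A(\theta)-G_M(\theta)=\rho\int_0^1|\partial_t^q\Phi(t,\theta)|^2dt,$$
and likewise $G_\infty(\theta)=\int_0^1|\Phi(t,\theta)|^2dt$. Insert the series for $\Phi$. Orthogonality of the exponentials yields the formulas for $G_M$ and $G_\infty$, and also $A-G_M=\rho\sum_l(\theta+2\pi l)^{2q}b_l^2$. Now
$$(\theta+2\pi l)^{2q}b_l=\{2\sin(\theta/2)\}^{2q}=\theta^{2q}b_0, \tag{12}$$
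which completes (6).

All $b_l$ are nonnegative, so $A(\theta)\ge b_0^2(1+\rho\theta^{2q})$. For $|\theta|\le\pi$ we have $b_0\ge(2/\pi)^{2q}$, which gives the lower bound in (7).

For the upper bound, the $B_j(t)$ are nonnegative, sum to 1 and vanish for $|j-t|\ge q$. Thus
$$|\Phi(t,z)|\le e^{-t\Im z+q|\Im z|}. \tag{13}$$
By analytic continuation,
$$A(z)=\frac1M\sum_{m=0}^{M-1}\Phi(m/M,z)\Phi(m/M,-z)+\rho\{2\sin(z/2)\}^{2q}\Phi(0,z).$$
The upper bound follows from (13) and $|2\sin(z/2)|\le|z|e^{|\Im z|/2}$.

Finally, for $|\theta|\le\pi$ and $l\ne0$, identity (12) gives
$$b_l\le b_l/b_0\le\{\theta/(\pi l)\}^{2q}. \tag{14}$$
In $G_M-G_\infty=\sum_{m\ne0}\sum_lb_lb_{l+mM}$, one index of each product has modulus at least $|m|M/2$. Also $\sum_lb_l=\Phi(0,\theta)\le1$. Hence
$$0\le G_M-G_\infty\le2\sum_{m\ne0}\{2\theta/(\pi mM)\}^{2q}\lesssim(\theta/M)^{2q}.$$
By monotonicity and (4), $\theta^{2q}/(1+\rho\theta^{2q})\le\pi^{2q}/(1+k_q^{2q})\le(2\pi/H)^{2q}$. Since $MH=Nh$, this proves (8). $\square$

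### Proof of Lemma 2

Fix $\theta\in[-\pi,\pi]$ and let $|z-\theta|\le1/H$. By (4), $|\Im z|\le1$ and $\rho|z|^{2q}\le2^{2q-1}(\rho\theta^{2q}+1)$. The two bounds in (7) then give
$$|A(z)|\le(2e)^{2q}(1+\rho\theta^{2q})\le\kappa A(\theta).$$
So $A(z)-A(\theta)$ is bounded by $2\kappa A(\theta)$ on this disc and vanishes at its center. By the Schwarz lemma, $|A(z)-A(\theta)|\le2\kappa A(\theta)H|z-\theta|$. Consequently,
$$|A(\theta+\mathrm i\eta)|\ge A(\theta)/2\qquad\text{for }|\eta|\le1/(4\kappa H).$$

The integrand in (9) is therefore holomorphic in this strip, and it is $2\pi$-periodic. Move the path of integration to $\Im z=\eta=\pm1/(4\kappa H)$, choosing the sign of $x-t$. By (13), (7) and (3),
$$|w(x,t)|\le e^{2q}e^{-\eta(x-t)}\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2\,d\theta}{A(\theta)}\le\frac{2e^{2q}(\pi/2)^{4q}}H\,\gamma^{|x-t|/H}<\frac\kappa H\,\gamma^{|x-t|/H}.$$
Since $\mathcal K(x,t)=Hw(Hx,Ht)$, the lemma follows. $\square$

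### Proof of Lemma 3

Rescale so that the knots are the integers. Then $T$ becomes $Tg(x)=\langle w(x,\cdot),g\rangle$.

Let $v_n$ be the Fourier coefficients of $1/A$. They decay exponentially, because $1/A$ is analytic near the real line. They form the convolution inverse of the sequence $a(B_n,B_0)$, and (9) reads $w(x,t)=\sum_{i,j}B_i(x)v_{i-j}B_j(t)$.

Suppose that $g$ and a spline $s=\sum_is_iB_i$ have polynomial growth and satisfy
$$a(s,B_j)=\langle g,B_j\rangle,\qquad j\in\mathbb Z. \tag{15}$$
The left side is the convolution of $(s_i)$ with $a(B_n,B_0)$. Convolving with $(v_n)$ gives $s_i=\sum_jv_{i-j}\langle g,B_j\rangle$, all sums being absolutely convergent. Hence (15) implies $s=Tg$.

Criterion (2) is a nonnegative quadratic on a finite-dimensional space, so it has a minimizer. After rescaling and multiplication by $K$, it reads
$$\frac1M\sum_{i=1}^N\{y_i-s(i/M)\}^2+\rho\int_0^K(s^{(q)})^2.$$
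At any minimizer its derivative in the direction $\sum_lB_{j+lK}$ vanishes. By periodicity, this is (15) with $g=y$. Thus every minimizer equals $Ty$.

Now let $P$ have degree at most $2q$, so that $P^{(2q)}$ is a constant. In the rescaled variable, the claim is $TP=s$ for
$$s=P-P^{(2q)}\widetilde\beta,\qquad \widetilde\beta(t)=(-1)^q\rho+\frac{\mathcal B_{2q}(\{t\})-M^{-2q}\mathcal B_{2q}(0)}{(2q)!}.$$
The function $s$ is in $C^{2q-2}$, and its terms of degree $2q$ cancel on each unit interval. So $s$ is a spline of degree $p$ with polynomial growth.

Since $\widetilde\beta$ is 1-periodic and $\sum_jB_j=1$, shifting back to $[0,1)$ and using (5) gives
$$a(\widetilde\beta,B_j)=\frac1M\sum_{m=0}^{M-1}\widetilde\beta(m/M)+\rho\int_0^1\widetilde\beta^{(q)}\Big(\sum_lB_l\Big)^{(q)}=(-1)^q\rho .$$
Integration by parts and $\int B_j=1$ give
$$a(P,B_j)=\langle P,B_j\rangle+(-1)^q\rho P^{(2q)}.$$
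Hence $s$ satisfies (15) with $g=P$, and $TP=s$. $\square$

### Proof of Theorem 1

Let $k_q<1$. Then $c_1\mathcal K(c_1x,c_1t)=w(x,t)$. On $[-\pi,\pi]$, Lemma 1 gives $0\le A-G_M\le\rho\theta^{2q}\le k_q^{2q}$ and $G_M\ge(2/\pi)^{4q}$. Since $|\Phi|\le1$, it follows from (9) that $|w-\mathcal K_{rs}|\le(\pi/2)^{8q}k_q^{2q}$.

Let $k_q\ge1$ and $|\theta|\le\pi$. By (14), $S=\sum_{l\ne0}b_l/b_0\lesssim\theta^{2q}$. By (6),
$$|\Phi(x,\theta)/b_0-e^{\mathrm i\theta x}|\le S,\qquad 1\le\frac{A(\theta)}{b_0^2(1+\rho\theta^{2q})}\le(1+S)^2 .$$
The integrand in (9) is therefore
$$\frac{e^{\mathrm i\theta(x-t)}+O(\theta^{2q})}{1+\rho\theta^{2q}}=\frac{e^{\mathrm i\theta(x-t)}}{1+\rho\theta^{2q}}+O(1/\rho).$$
Extending the integral of the main term to $\mathbb R$ costs another $O(1/\rho)$. With $\tau=\rho^{1/(2q)}=k_q/\pi$, and since $\mathcal K_{ss}$ is even, we obtain
$$c_2\mathcal K(c_2x,c_2t)=\tau w(\tau x,\tau t)=\mathcal K_{ss}(t-x)+O(\tau^{1-2q}).$$

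The closed form of $\mathcal K_{ss}$ is the residue theorem, the $\zeta_j$ being the poles in the upper half plane.

For $\mathcal K_{rs}$, the support of $B$ gives $\Phi(x,\theta)\Phi(t,-\theta)=\sum_{l=0}^{2p}\alpha_le^{\mathrm i(d+l-p)\theta}$. Since $G_M$ is even, for $n=d+l-p$ and either sign,
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm in\theta}}{G_M(\theta)}\,d\theta=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z^{p-1\pm n}}{\Pi(z)}\,dz .$$
Take the plus sign if $d+l\ge1$ and the minus sign otherwise. The exponent is then $n_l\ge0$, and the residue theorem applies. $\square$

### Proof of Theorem 2

Put $u_i=|x_i-x|/h$, so that $|\mathcal W(x,x_i)|\le\kappa h^{-1}\gamma^{u_i}$ by Lemma 2. An interval of length $h$ contains at most $Nh+1\le2Nh$ grid points. Hence
$$\frac1{Nh}\sum_{i\in\mathbb Z}(1+u_i)^{2q+1}\gamma^{u_i/2}\lesssim1. \tag{16}$$

*Bias.* Write $f=P+R$, where $P$ is the Taylor polynomial of degree $2q$ at $x$. By Lemma 3,
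$$\mathrm E\{\widehat f(x)\}=Tf(x)=f(x)-f^{(2q)}(x)\beta(x)+TR(x).$$
Since $\omega(uh)\le(1+u)\omega(h)$, we have $|R(x_i)|\le h^{2q}\omega(h)(1+u_i)^{2q+1}$. Thus $|TR(x)|\lesssim h^{2q}\omega(h)$ by (16), which proves (10). The displayed form of $C(k_q,x)$ is obtained by inserting $h^{-1}=Kc_1$ or $h^{-1}=\lambda^{-1/(2q)}c_2$.

*Variance.* By Lemma 3, the weight of $y_i$ in $\widehat f(x)$ is $N^{-1}\sum_l\mathcal W(x,x_i+l)$ for $1\le i\le N$. Therefore
$$\operatorname{Var}\{\widehat f(x)\}=\frac{\sigma^2}{N^2}\sum_{l\in\mathbb Z}\sum_{i\in\mathbb Z}\mathcal W(x,x_i)\mathcal W(x,x_i+l).$$
The sum $u_i+u_{i+lN}$ is at least $u_i$ and at least $|l|/h$, hence at least $u_i/2+|l|/(2h)$. By (16) and $h\le1$, the terms with $l\ne0$ contribute $\sigma^2(Nh)^{-1}O\{\gamma^{1/(2h)}\}$.

For $l=0$, let $s=w(Kx,\cdot)$. This term equals $\sigma^2(Nh)^{-1}H\langle s,s\rangle$, while $\int\mathcal K^2(x/h,t)\,dt=H\int s^2$. By (9), the B-spline coefficients of $s$ are the Fourier coefficients of $\Phi(Kx,\cdot)/A$. Parseval's identity gives
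$$D:=H\langle s,s\rangle-H\int s^2=\frac H{2\pi}\int_{-\pi}^{\pi}\frac{|\Phi(Kx,\theta)|^2\{G_M(\theta)-G_\infty(\theta)\}}{A(\theta)^2}\,d\theta. \tag{17}$$
By $|\Phi|\le1$, (7), (8) and (3), we get $0\le D\lesssim(Nh)^{-2q}$. This proves (11).

Finally, Lemma 2 gives
$$\int_{\mathbb R}\mathcal K^2(x/h,t)\,dt<\kappa^2\int_{\mathbb R}\gamma^{2|u|}du=\frac{\kappa^2}{\log(\gamma^{-1})}.$$
The last assertion holds because $f^{(2q)}$ is uniformly continuous, so that $\omega(h)\to0$. $\square$

### Proof of Remarks 2 and 4 after Theorem 2

Let $|\theta|\le1/(qH)$. Then
$$|\Phi(t,\theta)|\ge\sum_jB_j(t)\cos\{\theta(j-t)\}\ge\cos1 .$$
Moreover, $A(\theta)\le2$ by (7) and (4), and $G_M-G_\infty\ge b_0b_M\gtrsim(\theta/M)^{2q}$ by (12). Restricting the integral in (17) to these $\theta$ gives $D\gtrsim(Nh)^{-2q}$. The terms with $l\ne0$ are negligible as $h\to0$, so Remark 2 follows.

For Remark 4, extend $f$ periodically from $(0,1]$ and put $\delta=\min(x,1-x)$. The bound on $R(x_i)$ is unchanged for $x_i\in(0,1]$. At all other grid points, $u_i\ge\delta/h$ and $|R(x_i)|\le c_f(1+u_i)^{2q}$, with $c_f$ depending only on $f$ and $q$. By (16), these points contribute $O\{c_f\gamma^{\delta/(2h)}\}=o(h^{2q})$ to the bias. The variance does not depend on $f$. $\square$
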